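# Jumps and asymptotically minimax estimation of a band-limited density

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classifications.* Primary 62G07; Secondary 62G20.

*Key words and phrases.* Minimax risk, entire functions of exponential type, density estimation, change point, finite Hilbert transform.

**Abstract**

A probability density with spectrum in $[-\pi W,\pi W]$ can be estimated on the real line with the $\mathbf L_2$-risk $W/n$. We study densities that are only piecewise of this type. One jump changes the rate to $\sqrt{\log n}/n$. We find the exact asymptotics of the minimax risk, for fixed and for growing $W$, and show that it is the same whether or not the position of the jump is known. Two or more jumps lead to the rate $\log n/n$. The risk $W/n$ is restored if and only if $W\gg\log n\log\log n$ in the first case, and if and only if $W\gg\log^2n$ in the second.

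## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on the real line. The minimax risk over a class $\mathcal D$ is
$$r_n(\mathcal D)=\inf_{\tilde f}\sup_{f\in\mathcal D}\mathbf E_f\|\tilde f-f\|^2,$$
where $\|\cdot\|$ is the norm of $\mathbf L_2(\mathbb R)$. Denote by $\mathcal F^0(W,P)$ the set of real functions $g$ with $\|g\|^2\le P$ whose Fourier transform vanishes outside $[-\pi W,\pi W]$. Let $\mathcal D^M(W,P)$ consist of the probability densities
$$f(t)=\sum_{k=1}^M f_k(t)\mathbf 1\{t\in\Gamma_k\},\qquad f_k\in\mathcal F^0(W,P),$$
where $\Gamma_1,\dots,\Gamma_M$ is an unknown partition of the line into intervals.

Ibragimov & Khasminskii (1982) discovered that band-limited densities, although they form an infinite-dimensional class, are estimated with the parametric risk $(1+o(1))W/n$. Adaptive versions are given in Efromovich (2008). The phenomenon depends on having the whole line at one's disposal. When an entire density is observed only on a bounded interval, the risk has the order $\log n/(n\log\log n)$, see Ibragimov (2004).

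Piecewise band-limited functions were studied by Golubev (1998) in the white noise model on $[0,1]$. He noted that the ends of the interval do not affect the leading term of the risk if
$$\frac{W_n}{\log n\,\log W_n}\to\infty. \tag{1}$$
He also proved, by wavelet thresholding, that finitely many unknown jumps do not affect it if $W_n/\log^3n\to\infty$. For densities of finite smoothness the insensitivity of wavelet estimators to jumps goes back to Hall & Patil (1995). Golubev contrasts regression with the theorem of Ibragimov and Khasminskii, but considers jumps only in regression. This suggests a question that seems not to have been asked: *what does a jump do to the parametric risk $W/n$?*

We show that for fixed $W$ and $P$
$$r_n(\mathcal D^2)\sim\kappa(W,P)\,\frac{\sqrt{W\log n}}{\pi n},\qquad r_n(\mathcal D^M)\asymp\frac{\log n}{n},\quad M\ge3,$$
where $\kappa$ is the value of the convex extremal problem (6) below. The explanation is that at distance $d$ from a jump the Nyquist rate $W$ has to be replaced by
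$$\sqrt{W^2+\frac{W\log n}{\pi^2d}}. \tag{2}$$
In regression all degrees of freedom have the same price. In density estimation they are weighted by $f$, and the mean of (2) with respect to $f$ is of the order $\sqrt{\log n}$. A second jump allows a narrow spike at an unknown place, and this costs $\log n$. The latter mechanism is familiar from piecewise constant signals, see Gao & Han & Zhang (2020).

We treat all bandwidths $W_n=o(n)$ bounded away from zero. For $W_n\to\infty$ the constant becomes explicit, and condition (1) turns out to be necessary and sufficient for one jump of a density to be negligible.

## 2 Main results

Throughout, $P$ and $M$ are fixed and
$$W_n\ge W_0>0,\qquad W_n=o(n).$$
Positive constants $C,c$ depend only on $P,W_0,M$. Any further dependence is indicated, as in $C(h)$.

It is convenient to multiply the observations by $\pi W_n$. Their density $p$ is then given by $f(t)=\pi W_n\,p(\pi W_nt)$, and the risk for $f$ is $\pi W_n$ times the risk for $p$. Put
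$$Q=\frac{P}{\pi W_n},\qquad H=\sqrt Q,\qquad L=\log n,\qquad m=\lceil L\rceil .$$
Thus $Q\le C$ and $nQ\to\infty$. Let $\mathcal B$ be the space of real $\mathbf L_2$-functions with spectrum in $[-1,1]$, and let $\mathcal B(Q)=\{g\in\mathcal B:\|g\|^2\le Q\}$. The pieces of $p$ belong to $\mathcal B(Q)$. A function from $\mathcal B(Q)$ and all its derivatives are bounded by $H$, both uniformly and in $\mathbf L_2$.

On a half-line the role of the prolate spheroidal wave functions is played by the real functions
$$\psi_a(t)=\frac{e_a(t)}{\sqrt{\lambda(a)}},\qquad e_a(t)=\frac1{2\pi}\int_{-\infty}^\infty \frac{\mathrm e^{\mathrm it\tanh x+\mathrm iax}}{\cosh x}\,\mathrm dx,\qquad \lambda(a)=\frac1{1+\mathrm e^{\pi a}},$$
where $a\in\mathbb R$. Define
$$K_A(t,s)=\int_{-\infty}^A\psi_a(t)\psi_a(s)\,\mathrm da,\qquad k_A(t)=K_A(t,t).$$

We now construct the estimator for $M=2$. Fix $h\in(0,1/4)$. Split the rescaled sample into parts of sizes $n_1=n_3=\lceil hn\rceil$ and $n_2=n-n_1-n_3$, with empirical measures $\mu_1,\mu_2,\mu_3$.

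*Candidates.* With $A=(1+h)L/\pi$ and $x\in\mathbb R$ put
$$\hat p_x(t)=\int K_A(|t-x|,|s-x|)\,\mathbf 1\{(t-x)(s-x)>0\}\,\mathrm d\mu_2(s),$$
$$\hat p_\infty(t)=\int\frac{\sin((1+h)(t-s))}{\pi(t-s)}\,\mathrm d\mu_2(s).$$

*A short list of positions.* Let $\varepsilon=L/\sqrt n$. Call a bounded closed interval $I$ *regular* if there is $q\in\mathcal B(Q)$, nonnegative on $I$, such that
$$\Big|\sqrt{\mu_1(J)}-\Big(\int_Jq\Big)^{1/2}\Big|\le\varepsilon\quad\text{for all intervals }J\subset I. \tag{3}$$
Let $d_j=2^{-j}L^2$, and let $j_1$ be the first $j$ with $d_j\le1/n$. Consider the intervals
$$I_{jk}=[(k-2)d_j,(k+2)d_j],\qquad 0\le j\le j_1,\quad k\in\mathbb Z.$$
The *grid* of an interval is the set of points dividing it into $\lceil L^{11}\rceil$ equal parts.

- If some $I_{jk}$ is not regular, take such an interval with the largest $j$, the first one in a fixed enumeration. Let $\Theta$ be its grid.
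- Otherwise let $\Theta$ be the union of the grids of all $I_{0k}$ with $\mu_1(I_{0k})\ge L^{-10}$.

In both cases $\Theta$ has at most $CL^{21}$ points.

*Selection.* Truncate the values of $\hat p_x$, $x\in\Theta\cup\{\infty\}$, to $[0,H]$. Among the resulting functions $q$ let $p_n$ minimize
$$\|q\|^2-2\int q\,\mathrm d\mu_3. \tag{4}$$
Finally put $f_n(t)=\pi W_n\,p_n(\pi W_nt)$.

**Theorem 1** *For $n\ge n(h)$ and every $f\in\mathcal D^2(W_n,P)$ with break point $\theta$*
$$\mathbf E_f\|f_n-f\|^2\le\frac{1+Ch}{n}\int f(t)\sqrt{W_n^2+\frac{W_n\log n}{\pi^2|t-\theta|}}\;\mathrm dt+C(h)\frac{\sqrt{W_n}\,\log\log n}{n}. \tag{5}$$

To describe the least favorable case define
$$\kappa(W,P)=\sup\Big\{\int\frac{f(t)}{\sqrt{|t|}}\,\mathrm dt:\ f\in\mathcal D^2(W,P)\text{ with break point }0\Big\}. \tag{6}$$

**Theorem 2** *We have $0<\kappa(W,P)<\infty$, and as $n\to\infty$*
$$r_n(\mathcal D^2(W_n,P))=\frac{1+o(1)}n\Big(W_n+\frac{\kappa(W_n,P)}\pi\sqrt{W_n\log n}\Big).$$
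*The same holds if the break point is known. If $W_n\to\infty$, then*
$$r_n(\mathcal D^2(W_n,P))=\frac{1+o(1)}n\Big(W_n+\frac2\pi\sqrt{PW_n\log W_n\,\log n}\Big).$$

For more jumps we determine the order of the additional term, but not its constant.

**Theorem 3** *Let $M\ge3$. For every $h>0$ and $n\ge n(h)$*
$$(1-h)W_n+c\sqrt{W_n}\,\log n\le n\,r_n(\mathcal D^M(W_n,P))\le(1+h)W_n+C(h)\sqrt{W_n}\,\log n,$$
*where $c$ does not depend on $h$.*

It follows that the relation $r_n(\mathcal D^M(W_n,P))\sim W_n/n$ is equivalent to
$$\frac{W_n}{\log n\,\log\log n}\to\infty\quad\text{for }M=2,\qquad\qquad\frac{W_n}{\log^2n}\to\infty\quad\text{for }M\ge3.$$
For $W_n\to\infty$ the first condition is the same as (1).

## 3 Proof of Theorem 1

Write $\|\cdot\|_+$ for the norm of $\mathbf L_2(0,\infty)$, and put
$$\mathcal Lu=-(tu')'-tu.$$
The first lemma is a form of the classical diagonalization of the finite Hilbert transform (Koppelman & Pincus (1959)). The operator $\mathcal L$ is the half-line counterpart of the commuting differential operator of Slepian & Pollak (1961).

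**Lemma 1** *We have $\mathcal L\psi_a=a\psi_a$, $\psi_a(0)^2=1-\lambda(a)$ and $\int e_a(t)^2\,\mathrm da=1/\pi$. The kernel $K_A$ defines an orthogonal projector $\Pi_A$ in $\mathbf L_2(0,\infty)$ with the following properties.*

*i) If $g\in\mathcal B$, then $\|g-\Pi_Ag\|_+^2\le\mathrm e^{-\pi A}\|g\|^2$.*

*ii) If $\|u\|_+\le1$, then $\Pi_Au$ is the restriction of some $g\in\mathcal B$ with $\|g\|^2\le1+\mathrm e^{\pi A}$ and $g(t)^2\le k_A(t)$.*

*iii) If $u\in C_c^\infty(0,\infty)$ and $E<A$, then $\|u-\Pi_Au\|_+\le\|(\mathcal L-E)u\|_+/(A-E)$.*

*Proof.* The derivative in $x$ of the integrand defining $e_a$ has zero integral. This gives $te_a''+e_a'+(t+a)e_a=0$. The next two identities follow from $e_a(0)=1/(2\cosh(\pi a/2))$ and the Parseval formula.

Represent $g\in\mathcal B$ as
$$g(t)=\int_{-1}^1\mathrm e^{\mathrm it\xi}G(\xi)\,\mathrm d\xi,\qquad B(x)=\frac{G(\tanh x)}{\cosh x}=\frac1{2\pi}\int\beta(a)\mathrm e^{\mathrm iax}\,\mathrm da.$$
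Then $g=\int\beta(a)e_a\,\mathrm da$, and $g\mapsto\beta$ is an isometry of $\mathcal B$ onto the real space $\mathbf L_2(\mathbb R)$. Multiplication by $\mathbf 1\{t>0\}$ followed by projection on $\mathcal B$ acts on $G$ and $B$ as
$$G\mapsto\frac G2+\frac1{2\pi\mathrm i}\,\mathrm{p.v.}\!\int_{-1}^1\frac{G(\xi')}{\xi-\xi'}\,\mathrm d\xi',\qquad B\mapsto\frac B2+\frac1{2\pi\mathrm i}\,\mathrm{p.v.}\!\int\frac{B(y)}{\sinh(x-y)}\,\mathrm dy.$$
Since $\int\sin(ax)/\sinh x\,\mathrm dx=\pi\tanh(\pi a/2)$, this operator multiplies $\beta$ by $\lambda$. Hence $\|g\|_+^2=\int\lambda\beta^2$.

Restrictions of functions from $\mathcal B$ are dense in $\mathbf L_2(0,\infty)$, because the Fourier transform of a nonzero function supported on a half-line cannot vanish on an interval. Thus $g\mapsto\sqrt\lambda\,\beta$ extends to a unitary map $U:\mathbf L_2(0,\infty)\to\mathbf L_2(\mathbb R)$. Testing against compactly supported $\beta$ shows that $Uu(a)=\int u\psi_a$ when $u$ has compact support.

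Put $\Pi_A=U^{-1}\mathbf 1\{a\le A\}U$. Then
$$\Pi_Au(t)=\int_{-\infty}^AUu(a)\psi_a(t)\,\mathrm da,$$
so the kernel of $\Pi_A$ is $K_A$. This function corresponds to $\beta=\lambda^{-1/2}\mathbf 1\{a\le A\}Uu$, which together with the Cauchy–Schwarz inequality gives ii). Property i) holds because $\lambda(a)\le\mathrm e^{-\pi A}$ for $a>A$. Property iii) follows from $U\mathcal Lu=aUu$. □

The variance of $\hat p_x$ is governed by the diagonal of the kernel. The next lemma is the source of formula (2).

**Lemma 2** *For $A,t\ge0$ we have $k_A(t)\le A+1$. For every $h>0$ there is $R$ such that*
$$k_A(t)\le\frac{1+h}\pi\sqrt{1+\frac At}\qquad\text{if }A\ge R,\ At\ge R.$$

*Proof.* For $a>0$ the differential equation shows that $\psi_a^2+(t\psi_a')^2/(t(t+a))$ is nonincreasing on $(0,\infty)$. Therefore
$$\psi_a^2\le1,\qquad t\psi_a'^2\le t+a. \tag{7}$$
For $a\le0$ we have $\psi_a^2\le2e_a^2$, and the first assertion follows.

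Let $a\ge1$, $Y(y)=\sqrt y\,\psi_a(y^2/4)$ and $\nu=a+y^2/4$. Then $Y''+(\nu+1/(4y^2))Y=0$, and $F=Y^2+Y'^2/\nu$ satisfies $F'\le F/(4y^2\sqrt a)$. By (7), $F(a^{-1/2})\le Ca^{-1/2}$. Hence $F\le Ca^{-1/2}$ for all $y\ge a^{-1/2}$. Together with (7) this gives $\psi_a(t)^2\le C/\sqrt{at}$ for all $t>0$. Consequently
$$k_A(t)\le\frac1\pi+\omega(t)+k^*(t),\qquad k^*(t)=\int_1^A\psi_a(t)^2\,\mathrm da\le C\sqrt{A/t}, \tag{8}$$
where $\omega(t)=\int_{-\infty}^1\mathrm e^{\pi a}e_a(t)^2\,\mathrm da$. Since $|e_a|\le1/2$, the function $\omega$ is bounded. By the Riemann–Lebesgue lemma it tends to zero at infinity.

It suffices to consider sequences with $A\to\infty$, $At_0\to\infty$ and $t_0/A\to\tau\in[0,\infty]$. The case $\tau=\infty$ is settled by (8). Let $\tau<\infty$ and $d=\sqrt{t_0/A}$. Then $d\,\omega(t_0)\to0$, so it remains to prove
$$\limsup d\,k^*(t_0)\le(\sqrt{1+\tau}-\sqrt\tau)/\pi. \tag{9}$$
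We may assume $k^*(t_0)>0$. For $j\ge0$ and $x>-\sqrt{At_0}$ put
$$v_j(x)=\sqrt{\frac d{k^*(t_0)}}\int_1^A\Big(\frac{2a}A-1\Big)^j\psi_a(t_0)\psi_a(t_0+xd)\,\mathrm da.$$
Since $U$ is unitary, the $\mathbf L_2$-norms of these functions are at most 1. Moreover, $v_0(0)^2=d\,k^*(t_0)$ and
$$v_{j+1}=-2(\rho v_j')'-\Big(\frac{2t_0}A\rho+1\Big)v_j,\qquad\rho(x)=1+\frac x{\sqrt{At_0}}.$$
Thus each $v_j$ is bounded in the second-order Sobolev norm on every compact interval. Along a subsequence all $v_j$ converge locally uniformly to functions $V_j$ on $\mathbb R$ with
$$\|V_j\|\le1,\qquad V_{j+1}=-2V_j''-(2\tau+1)V_j.$$
The norms of $(2\xi^2-2\tau-1)^j\hat V_0(\xi)$ are then bounded in $j$. So the spectrum of $V_0$ lies in $\{\tau\le\xi^2\le1+\tau\}$. The Cauchy–Schwarz inequality gives $V_0(0)^2\le(\sqrt{1+\tau}-\sqrt\tau)/\pi$, which proves (9). □

Selection among $N$ candidates costs a term of the order $H\log N/n$, so a grid of polynomial size would destroy the rate. We show that the short list $\Theta$ is enough. The idea is that a jump which cannot be detected at some scale need not be located much more precisely than that scale.

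**Lemma 3** *Let $u\in\mathcal B(4Q)$, let $J$ be an interval of length $d\le1$, and let $\Delta\ge1/n$. Suppose that $|\int_{J'}u|\le\Delta$ for all intervals $J'\subset J$. Then, for large $n$, $|u|\le CL^2\Delta/d$ on the $d/L^2$-neighborhood of $J$.*

*Proof.* Take the primitive of $u$ vanishing at an end of $J$, and its Taylor polynomial of degree $m$ at that end. Within distance 2 the remainder and its derivative are at most $C2^m/m!\le n^{-2}$. By Markov's inequality the derivative of the polynomial is at most $4m^2\Delta/d$ on $J$. By the extremal property of Chebyshev polynomials, passing to the neighborhood multiplies this bound by at most $\cosh(m\operatorname{arccosh}(1+2/L^2))\le C$. □

From now on $\theta$ is the break point of the rescaled density $p$, and $p_-,p_+$ are its left and right pieces. Put $\mu(J)=\int_Jp$ and
$$V(p)=\frac1\pi\int p(t)\sqrt{1+\frac L{\pi|t-\theta|}}\,\mathrm dt\ \ge\frac1\pi.$$
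We use the relative Vapnik–Chervonenkis inequalities (Boucheron & Bousquet & Lugosi (2005), Theorem 5.1). They state that, with probability at least $1-2\delta$, all intervals $J$ satisfy
$$|\mu_1(J)-\mu(J)|^2\le\frac4{n_1}\max\{\mu_1(J),\mu(J)\}\log\frac{4(2n_1+1)^2}\delta.$$
Hence, for $n\ge n(h)$, the event
$$\mathcal E=\big\{|\sqrt{\mu_1(J)}-\sqrt{\mu(J)}|\le\varepsilon\text{ for all intervals }J\big\}$$
has probability at least $1-n^{-2}$. Denote by $\mathbf E_2$ the expectation over the second part of the sample.

**Lemma 4** *On $\mathcal E$, for $n\ge n(h)$, there is $x\in\Theta\cup\{\infty\}$ such that*
$$n\,\mathbf E_2\|\hat p_x-p\|^2\le(1+Ch)V(p)+C(h)H.$$

*Proof.* For finite $x$, $\mathbf E_2\hat p_x$ is an orthogonal projection of $p$. Compare $p$ with the function that switches from $p_-$ to $p_+$ at $x$. Lemma 1 i) gives
$$\mathbf E_2\|\hat p_x-p\|^2\le\frac1{n_2}\int p(t)k_A(|t-x|)\,\mathrm dt+\frac{4Q}{n^{1+h}}+2\Big|\int_\theta^x(p_+-p_-)^2\Big|.$$
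We have $p\le H$ and $\int\big||t-x|^{-1/2}-|t-\theta|^{-1/2}\big|\,\mathrm dt=C|x-\theta|^{1/2}$. So, by Lemma 2, the first integral is at most
$$(1+h)^{3/2}V(p)+C(h)H+CH\sqrt{L|x-\theta|}.$$
Thus it is enough to find $x\in\Theta$ with
$$|x-\theta|\le\frac1L,\qquad\Big|\int_\theta^x(p_+-p_-)^2\Big|\le\frac C{nL}, \tag{10}$$
or else to show that $\hat p_\infty$ will do.

On $\mathcal E$ every interval not containing $\theta$ is regular. Also, if $I$ is regular and $q$ is as in (3), then
$$\Big|\int_J(p-q)\Big|\le4\varepsilon\big(\sqrt{\mu(J)}+\varepsilon\big),\qquad J\subset I. \tag{11}$$
Suppose that a regular interval contains $[\theta-d,\theta+d]$, where $1/(2n)\le d\le1$. Apply Lemma 3 to $p_+-q$ on $[\theta,\theta+d]$ and to $p_--q$ on $[\theta-d,\theta]$, with $\Delta=CL^2\sqrt{d/n}$. We obtain
$$|p_+(t)-p_-(t)|\le CL^4/\sqrt{nd},\qquad|t-\theta|\le d/L^2.$$
Therefore
$$|x-\theta|\le8dL^{-9}\quad\text{implies (10)}. \tag{12}$$
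Note that for each $j$ some $I_{jk}$ contains $[\theta-d_j,\theta+d_j]$. There are three cases.

*Case 1: some $I_{jk}$ is not regular.* The chosen interval contains $\theta$, so its grid has a point with $|x-\theta|\le4d_jL^{-11}$. If $j=j_1$, then (10) follows from $|p_\pm|\le H$. If $j<j_1$, all intervals of level $j+1$ are regular, and (12) applies with $d=\min(1,d_{j+1})$.

In the remaining cases all $I_{jk}$ are regular. Fix $I=I_{0k}\supset[\theta-L^2,\theta+L^2]$ and the corresponding $q$.

*Case 2: $\mu_1(I)\ge L^{-10}$.* The grid of $I$ belongs to $\Theta$, and (12) applies with $d=1$.

*Case 3: $\mu_1(I)<L^{-10}$.* Now the right-hand side of (11) is at most $CL^{-4}n^{-1/2}$. Lemma 3, used on unit intervals on either side of $\theta$, gives
$$\int_{\theta-L^2}^{\theta+L^2}(p-q)^2\le\frac C{nL^2}.$$
Let $\zeta$ be the probability density proportional to $\big(t^{-1}\sin(ht/2m)\big)^{2m}$. Its spectrum lies in $[-h,h]$, and its mass outside $[-L^2/2,L^2/2]$ is at most $L^2(4m/(hL^2))^{2m}\le n^{-2}$. The points $\theta\pm L^2/2$ divide the line into three intervals. Let $\chi_-,\chi_0,\chi_+$ be the convolutions of their indicators with $\zeta$. The function
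$$\tilde p=\chi_-p_-+\chi_0q+\chi_+p_+$$
has spectrum in $[-1-h,1+h]$. For $t\ge\theta$
$$\tilde p-p=\chi_-(p_--p_+)+\chi_0(q-p_+).$$
Here $\chi_-\le n^{-2}$, and $\chi_0\le n^{-2}$ once $t\ge\theta+L^2$. The half-line $t<\theta$ is treated in the same way. Hence $\|\tilde p-p\|^2\le C/(nL^2)$ and
$$\mathbf E_2\|\hat p_\infty-p\|^2\le\frac{1+h}{\pi n_2}+\frac C{nL^2}.\qquad\square$$

The last ingredient is a standard hold-out inequality (cf. Wegkamp (1999)).

**Lemma 5** *Let $p\le H$, and let $q_1,\dots,q_N\in\mathbf L_2$ be fixed functions with values in $[0,H]$. The minimizer $\hat q$ of (4) among them satisfies*
$$\mathbf E\|\hat q-p\|^2\le(1+h)\min_i\|q_i-p\|^2+C(h)\frac{H\log2N}n.$$

*Proof.* Put $l_i=\|q_i-p\|^2$ and let $l_1$ be the smallest. By the definition of $\hat q$,
$$\|\hat q-p\|^2\le l_1+2\int(\hat q-q_1)\,\mathrm d(\mu_3-\mu).$$
We have $|q_i-q_1|\le H$ and $\int(q_i-q_1)^2\,\mathrm d\mu\le4Hl_i$. By Bernstein's inequality, with probability at least $1-N\mathrm e^{-y}$, for all $i$
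$$2\int(q_i-q_1)\,\mathrm d(\mu_3-\mu)\le C\sqrt{\frac{Hl_iy}{n_3}}+\frac{CHy}{n_3}\le\frac h{1+h}\,l_i+C(h)\frac{Hy}n.$$
It remains to integrate over $y$. □

*Proof of Theorem 1.* Truncation to $[0,H]$ does not increase the loss. Apply Lemma 5 conditionally on the first two parts of the sample. On $\mathcal E$ use the candidate from Lemma 4. Outside $\mathcal E$ use $\hat p_\infty$, whose risk is bounded. This gives
$$n\,\mathbf E\|p_n-p\|^2\le(1+Ch)V(p)+C(h)H\log L.$$
Multiplying by $\pi W_n$ and returning to the original scale, we get (5). □

## 4 Proof of Theorem 2

Let $w$ be the probability density proportional to $(\cosh1-\cos t)/(1+t^2)$. By the Paley–Wiener theorem $w\in\mathcal B$, and clearly $w(t)\asymp(1+t^2)^{-1}$. For $D\ge1$ the density $b(t)=w(t/D)/D$ belongs to $\mathcal B$ and satisfies
$$\|b\|^2\le C/D,\qquad b(s)\le C\big(1+(t-s)^2\big)b(t). \tag{13}$$

We begin with the extremal problem. Put $\varkappa(Q)=\kappa(1/\pi,Q)$, so that $\kappa(W_n,P)=\sqrt{\pi W_n}\,\varkappa(Q)$. Let $\mathcal Z(Q)$ be the set of nonnegative functions $z$ with $\int z\le1$ that coincide with some $z_-\in\mathcal B(Q)$ for $t<0$ and with some $z_+\in\mathcal B(Q)$ for $t\ge0$.

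**Lemma 6** *The function $\varkappa$ is positive, finite and continuous, and $\varkappa(Q)\sim2\sqrt{Q\log(1/Q)}$ as $Q\to0$. If $T\to\infty$ and $T\le1/Q$, there are $z\in\mathcal Z(Q)$ such that*
$$\int z\to0,\qquad\int_{-T}^T\frac{z(t)}{\sqrt{|t|}}\,\mathrm dt\ge(2-o(1))\sqrt{Q\log T}. \tag{14}$$

*Proof.* The density $b$ is admissible for large $D$, so $\varkappa>0$. Splitting the integral at $|t|=1$ gives $\varkappa\le4H+1$. The dilation $p\mapsto sp(s\,\cdot)$, $s<1$, shows that $\sqrt s\,\varkappa(Q)\le\varkappa(sQ)\le\varkappa(Q)$, whence the continuity.

For $Q<1$ split each half-line at $|t|=1$ and $|t|=1/Q$. Use $p\le H$ on the first part, the Cauchy–Schwarz inequality on the second and $\int p=1$ on the third. This gives $\varkappa(Q)\le2\sqrt{Q\log(1/Q)}+5H$.

Next put
$$z_+=\sqrt{Q/\log T}\;w*\big(t^{-1/2}\mathbf 1\{1\le t\le T\}\big),\qquad z_-(t)=z_+(-t).$$
Then $z_\pm\in\mathcal B(Q)$ and $\int z\le4/\sqrt{\log T}$. For fixed $R$ and $R+1\le t\le T-R$ the convolution is at least $(t+R)^{-1/2}\int_{-R}^Rw$. This proves (14).

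Finally take $T=1/Q$, multiply $z$ by a constant slightly less than 1, and supply the missing mass by a multiple of $b$ with large $D$. This gives the matching lower bound for $\varkappa$. □

The lower bounds rest on the van Trees inequality (Gill & Levit (1995)), in the following form. Fix a small $\eta>0$. Let $p$ be a positive density, and let finitely many functions $v_j$ and numbers $\tau_j>0$ satisfy
$$\int v_j=0,\qquad\sum_j\tau_j|v_j|\le\eta p.$$
Put $p_\vartheta=p+\sum\vartheta_jv_j$, where the $\vartheta_j$ are independent with densities $\tau_j^{-1}\cos^2(\pi\vartheta_j/2\tau_j)$ on $[-\tau_j,\tau_j]$. Then for any estimator $\tilde p$ and any $u_j\in\mathbf L_2$
$$\mathbf E\langle\tilde p-p_\vartheta,u_j\rangle^2\ge\frac{\langle u_j,v_j\rangle^2}{n(1-\eta)^{-1}\int v_j^2/p+\pi^2\tau_j^{-2}}. \tag{15}$$
If the $u_j$ are orthonormal, the Bayes risk is at least the sum of these bounds. We shall use the functions
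$$u(t)=\sqrt{2/\ell}\,\sin\big(\xi(t-t_0)\big)\mathbf 1\{t_0\le t\le t_0+\ell\},\qquad t_0\in\ell\mathbb Z,\quad\xi=\frac\pi\ell,\frac{2\pi}\ell,\dots \tag{16}$$
Long cells $[t_0,t_0+\ell]$ far from the jump produce the term $W_n/n$.

**Lemma 7** *Let $D\to\infty$ and $D=o(n)$. For large $n$ there are orthonormal $u_j$ supported in $\{|t|\ge\eta D\}$, functions $v_j\in\mathcal B$ with $\int v_j=0$, and numbers $\tau_j$ with $\sum\tau_j|v_j|\le\eta^2b$, with the following property. For every density $p\ge\alpha b$, $\alpha>0$, the right-hand sides of (15) sum to at least $(1-C\eta)\alpha/(\pi n)$.*

*Proof.* Take the functions (16) with $\xi\le1-2\eta$ and with cells contained in $\{\eta D\le|t|\le D/\eta\}$. Let $\varphi$ be an even Schwartz function such that $0\le\hat\varphi\le1$, $\hat\varphi=1$ on $[-1+\eta,1-\eta]$, and $\hat\varphi=0$ outside $[-1,1]$. From the Fourier transform of $u$ we see that $\|u-\varphi*u\|^2\le C/(\eta\ell)$. Fix $\ell=\ell(\eta)$ so large that this is at most $\eta^2$ and each cell carries at least $(1-3\eta)\ell/\pi$ functions. Put
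$$v=\varphi*u-b\int u.$$
Then $\int v=0$ and $\langle u,v\rangle\ge1-\eta-o(1)$.

The functions $\varphi*u$ are translates of finitely many Schwartz functions. By (13) and dominated convergence, uniformly over the cells,
$$b(t_0)\int\frac{v^2}b\le b(t_0)\int\frac{(\varphi*u)^2}b\le1+o(1).$$
There are at most $C(\eta)D$ functions, and $b(t_0)\ge c(\eta)/D$. So (13) also gives $\sum|v_j|\le C(\eta)Db$, and we may take $\tau_j=c(\eta)/D$.

Now $\tau_j^{-2}=o(n/b(t_0))$, since $D=o(n)$. Hence each bound (15) is at least $(1-C\eta)\alpha b(t_0)/n$. Finally, the sum of $\ell b(t_0)$ over the cells tends to $\int_{\eta\le|t|\le1/\eta}w\ge1-C\eta$. □

Near the jump we use short cells and frequencies far above the band limit. Lemma 1 lets us imitate them on one half-line by functions from $\mathcal B$ that are large only on the other half-line. Let $\rho_n$ be the minimax risk in the rescaled problem with $M=2$ and the known break point 0.

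**Lemma 8** *Let $Q\ge L^{-2}$, $1\le T=o(L)$ and $z\in\mathcal Z(Q)$. For every small $\eta$ and all large $n$*
$$\pi n\rho_n\ge(1-C\eta)\Big(1-\int z+\sqrt{\frac L\pi}\int_{-T}^T\frac{z(t)}{\sqrt{|t|}}\,\mathrm dt\Big)-C\sqrt{\eta QL\log2T}.$$

*Proof.* Take $D=L^3$ and the density
$$p=(1-4\eta)z+\eta\,w*z+\alpha b,\qquad\alpha=1-(1-3\eta)\int z\ \ge3\eta.$$
Since $\|w*z\|\le\sqrt2H$ and $\|b\|=o(H)$, both pieces of $p$ have norms at most $(1-2\eta)H$. We perturb $p$ by the functions of Lemma 7 and by two further families, one on each side of 0. By symmetry it is enough to describe the family on the right.

*Construction.* Let $\ell\le\eta/2$ be small. It will depend only on $\eta$. Take the functions (16) whose cells $J=[t_0,t_0+\ell]$ meet $[\eta,T]$ and for which
$$t_0\xi^2\le(1-3\eta)L/\pi. \tag{17}$$
For large $n$ there are at most $L^2$ of them, and their supports are disjoint from those in Lemma 7. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $2\int_0^1(1-\chi)^2\le\ell^2$. Then $\tilde u(t)=\chi((t-t_0)/\ell)u(t)$ satisfies $\|\tilde u-u\|\le\ell$.

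Let $\sigma=1-\eta$ and $\mathcal L_\sigma u=-(tu')'-\sigma^2tu$. The functions $\psi_a(\sigma t)$ are eigenfunctions of $\mathcal L_\sigma$ with eigenvalues $\sigma a$. Direct differentiation, (17) and $\eta/2\le t_0\le T=o(L)$ give
$$\|(\mathcal L_\sigma-t_0\xi^2)\tilde u\|\le\ell\xi^2+C(\ell)(1+t_0)(1+\xi)\le C(\eta)\ell L+o(L).$$
Apply Lemma 1 ii), iii) in the variable $\sigma t$, with the cutoff $A'=\sigma L/\pi$. By (17) the spectral gap $\sigma A'-t_0\xi^2$ is at least $\eta L/\pi$. Using also Lemma 2, we obtain a function $g$ with spectrum in $[-\sigma,\sigma]$ such that
$$\|g-u\|_+\le C(\eta)\ell,\qquad\|g\|^2\le1+n^{1-\eta},\qquad g(t)^2\le L\quad(t\ge0). \tag{18}$$
Put
$$S(t)=\Big(\frac{\sin(\eta(t-t_0)/2)}{\eta(t-t_0)/2}\Big)^2,\qquad\gamma=\int_0^\infty Sg,\qquad v=Sg\,\mathbf 1\{t\ge0\}-\gamma b.$$
Then $Sg\in\mathcal B$, $\int v=0$ and $|\gamma|\le C(\eta)\sqrt\ell$. Also $\langle u,v\rangle\ge1-\eta$ if $\ell$ is small.

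*Admissibility.* Take $\tau=n^{-1/2+\eta/4}$ for all these functions. By (13) and (18), $|v|\le L^4b$ for large $n$. So the two new families satisfy $\sum\tau|v|\le\eta^2b$. They change the norms of the pieces by at most $CL^2n^{-\eta/4}=o(H)$. Together with Lemma 7 this shows that $\sum\tau_j|v_j|\le\eta p$ and that every $p_\vartheta$ is a density with both pieces in $\mathcal B(Q)$.

*Fisher information.* Let $z_J=\min_Jz\le H$. We have $p\ge(1-4\eta)z_J$ on $J$. On the whole line
$$p(t)\ge\eta\,w*z(t)\ge\frac{c\eta\ell z_J}{1+(t-t_0)^2},\qquad p\ge3\eta b.$$
In particular $z_JS^2/p\le C(\eta)/\ell$. Apply these three bounds, in turn, to the three terms of
$$v=Su+S(g-u)\mathbf 1\{t\ge0\}-\gamma b.$$
By (18) we get
$$\Big(z_J\int\frac{v^2}p\Big)^{1/2}\le(1-4\eta)^{-1/2}+C(\eta)\sqrt\ell\le1+C\eta$$
if $\ell$ is small. Since $\tau^{-2}=o(n)$, the bound (15) is at least $(1-C\eta)z_J/n$.

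*Summation.* As $L/t_0\to\infty$ uniformly, (17) admits at least $(1-C\eta)(\ell/\pi)\sqrt{L/(\pi t_0)}$ frequencies in the cell $J$. Further, $z\le z_J+\int_J|z'|$ on $J$, and $\|z_+'\|\le H$. Hence, for small $\ell$,
$$\sum_J\frac{\ell z_J}{\sqrt{t_0}}\ge\int_\eta^T\frac{z}{\sqrt t}\,\mathrm dt-2\ell\int_{\eta/2}^{2T}\frac{|z'|}{\sqrt t}\,\mathrm dt\ge\int_0^T\frac z{\sqrt t}\,\mathrm dt-CH\sqrt{\eta\log2T}.$$
It remains to add the contributions of the left family and of Lemma 7, and to note that $\alpha\ge1-\int z$. □

*Proof of Theorem 2.* The square root in (5) is at most $W_n+\pi^{-1}\sqrt{W_nL/|t-\theta|}$. The last term of (5) is negligible because $\kappa(W_n,P)\ge\kappa(W_0,P)>0$. Since $h$ is arbitrary, this proves the upper bound.

For the lower bound we must show that
$$\pi n\rho_n\ge(1-o(1))\big(1+\varkappa(Q)\sqrt{L/\pi}\big). \tag{19}$$
Passing to subsequences, we have three cases.

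If $Q\to Q_*>0$, fix $Q'<Q_*$, a density $z\in\mathcal Z(Q')$ and a number $T$. Lemma 8 with $\eta\to0$ gives
$$\liminf\frac{\pi n\rho_n}{\sqrt{L/\pi}}\ge\int_{-T}^T\frac{z(t)}{\sqrt{|t|}}\,\mathrm dt.$$
Let $T\to\infty$, maximize over $z$, and let $Q'\uparrow Q_*$. The continuity of $\varkappa$ yields (19).

If $Q\to0$ and $1/Q\le L\log^2L$, take $T=\min(1/Q,\,L/\log L)$ and $z$ from (14). Then $\log T\sim\log(1/Q)$, and (19) follows from Lemmas 6 and 8.

If $1/Q>L\log^2L$, then $\varkappa(Q)\sqrt L\to0$. Use Lemma 7 with $p=b$ and $D=\sqrt{n/Q}$. Here $D=o(n)$ and $\|b\|=o(H)$, so the perturbed densities are admissible and (19) follows.

The formula for $W_n\to\infty$ follows from Lemma 6, which gives $\kappa(W,P)\sim2\sqrt{P\log W}$. □

## 5 Proof of Theorem 3

*Upper bound.* We may assume $h<1/4$, and we split the sample as before. The Fourier transform of
$$\varphi_0(t)=\frac{\sin((1+h)t)}{\pi t}\Big(\frac{\sin(ht/m)}{ht/m}\Big)^m$$
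equals 1 on $[-1,1]$. For $T=\mathrm em/h$ we have $\int_{|t|>T}|\varphi_0|\le1/n$. Thus $\varphi=\varphi_0\mathbf 1\{|t|\le T\}$ satisfies
$$\|\varphi\|^2\le(1+h)/\pi,\qquad\|g-\varphi*g\|\le\|g\|/n\quad(g\in\mathcal B).$$

For a bounded interval $I$ define an estimator $\hat p^I$, vanishing outside $I$, as follows. At the points of $I$ at distance more than $T$ from its ends, put $\hat p^I=\varphi*\mu_2$. The rest of $I$ is a union of two intervals of length at most $T$. On each of them use the orthogonal series estimator in the polynomials of degree at most $\lceil\mathrm e^2T\rceil$.

By Taylor's formula these polynomials approximate any function from $\mathcal B(Q)$ uniformly to within $H/n$. Since $p\le H$, each coefficient has variance at most $H/n_2$. So, if $I$ lies in one interval of the rescaled partition,
$$n_2\,\mathbf E_2\|\hat p^I-p\mathbf 1_I\|^2\le\frac{1+h}\pi\,\mu(I)+C(h)HL.$$

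As candidates take all sums of $\hat p^I$ over at most $M$ disjoint intervals with ends in the first part of the sample, truncated to $[0,H]$. There are at most $(n+1)^{2M}$ of them. One candidate uses, in each interval of the partition, the convex hull of the sample points lying there. The set it leaves uncovered has expected $\mu$-measure at most $2M/(n_1+1)$. Indeed, a new observation is uncovered only if it is the smallest or the largest in its interval of the partition, and the bound follows by exchangeability. This set therefore adds at most $2MH/n_1$ to the risk.

Lemma 5 now gives an estimator with risk at most $\big((1+Ch)/\pi+C(h)HL\big)/n$. Multiplying by $\pi W_n$ and renaming $h$, we obtain the upper bound.

*Lower bound.* Fix $c_0>0$ such that $c_0H\le1/4$ and $c_0\|w\|\le1/4$. Let $\delta=c_1L/(nH)$, where $c_1$ is a small constant, and let $N=\lfloor1/\delta\rfloor$. Since $nQ\to\infty$, we have $N\ge n^{1/3}$ for large $n$. For $i=0,\dots,N-1$ put
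$$s_i(t)=c_0H\,w(t-i\delta)\mathbf 1\{i\delta\le t<(i+1)\delta\},\qquad p^i=\alpha b+c_0Hw+s_i.$$
Here $D=\sqrt{n/Q}$, and $\alpha$ is chosen so that $\int p^i=1$. It does not depend on $i$, and $\alpha\ge1-2c_0H\ge1/2$.

Add to $p^i$ the random perturbation of Lemma 7, and let $i$ be uniformly distributed and independent of $\vartheta$. For large $n$ every $p^i_\vartheta$ is a density with three pieces in $\mathcal B(Q)$. Conditionally on $i$, Lemma 7 shows that the Bayes risk on $\{|t|\ge\eta D\}$ is at least $(1-C\eta)\alpha/(\pi n)$.

Conditionally on $\vartheta$, the Kullback–Leibler divergence between the laws of the sample for two indices $i\ne i'$ is at most
$$n\int\frac{(s_i-s_{i'})^2}{c_0Hw}\le CnH\delta=Cc_1L.$$
For small $c_1$, Fano's inequality shows that every rule for recovering $i$ errs with probability at least $1/2$. Since $\|s_i-s_{i'}\|^2\ge cH^2\delta$, the Bayes risk on $[0,1]$ is at least $cHL/n$, with $c$ independent of $\eta$.

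The two sets are disjoint, so the bounds add. Thus $n$ times the rescaled minimax risk is at least
$$\frac{(1-C\eta)(1-2c_0H)}\pi+cHL\ge\frac{1-C\eta}\pi+\frac c2HL$$
for large $n$. Multiplication by $\pi W_n$ completes the proof. □

## References

[1] Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9**, 323–375.

[2] Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.* **36**, 1127–1155.

[3] Gao, C., Han, F., Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* **48**, 629–654.

[4] Gill, R.D., Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

[5] Golubev, G. (1998). Wavelet method and asymptotically minimax estimation of regression. Preprint, Weierstraß-Institut, Berlin.

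[6] Hall, P., Patil, P. (1995). Formulae for mean integrated squared error of nonlinear wavelet-based density estimators. *Ann. Statist.* **23**, 905–928.

[7] Ibragimov, I.A. (2004). Estimation of analytic densities based on censored data. *Zap. Nauchn. Sem. POMI* **311**, 147–160; *J. Math. Sci.* **133** (2006), 1290–1297.

[8] Ibragimov, I.A., Khasminskii, R.Z. (1982). An estimate of the density of a distribution belonging to a class of entire functions. *Teor. Veroyatnost. i Primen.* **27**, no. 3.

[9] Koppelman, W., Pincus, J.D. (1959). Spectral representations for finite Hilbert transformations. *Math. Z.* **71**, 399–407.

[10] Slepian, D., Pollak, H.O. (1961). Prolate spheroidal wave functions, Fourier analysis and uncertainty – I. *Bell System Tech. J.* **40**, 43–63.

[11] Wegkamp, M.H. (1999). Quasi-universal bandwidth selection for kernel density estimators. *Canad. J. Statist.* **27**, 409–420.
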